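\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bell}{\mathcal{T}^\pi}
\newcommand{\Zsp}{\mathcal{Z}}
\newcommand{\Psp}{\mathcal{P}}
\newcommand{\dv}{\mathfrak{d}}
\newcommand{\etabar}{\bar\eta_{d_\pi,q}}
\newcommand{\Csurr}{C_{\rm surr}}
\newcommand{\Csubg}{C_{\rm subg}}
\newcommand{\Ccov}{C_{\rm cover}}
\newcommand{\pmin}{p_{\min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Path to Convergence Rates for\\ Fitted Distributional Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

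\begin{abstract}
Fitted distributional evaluation (FDE) estimates the return distribution of a policy from offline data by solving a sequence of divergence minimization problems. Hong, Wang, Qi and Wong (2025) proved a convergence rate for FDE on general state-action spaces, using Dudley's inequality, two peeling arguments and a ratio-type limit theorem. We give a short, self-contained proof that invokes none of these. It uses one elementary inequality twice: along a chain that starts at the estimator's own root-mean-square error, and on a single net. The proof yields an explicit finite-sample bound under fewer assumptions, and it removes the loss in rate that the original analysis incurs for general surrogate metrics. We also shorten the proof of the companion theorem for the tabular setting.
\end{abstract}

\section{Introduction}

Distributional reinforcement learning \citep{bellemare2017,bellemare2023} describes a policy by the law of its discounted return. In distributional off-policy evaluation (OPE), this law must be estimated from transitions that another policy generated. Statistical guarantees are available for estimators based on likelihood \citep{wu2023}, Bellman residual minimization \citep{hong2024} and quantile process regression \citep{kuang2026}.

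Hong, Wang, Qi and Wong \cite{hong2025} analyze a whole family of estimators, called fitted distributional evaluation (FDE), in which each iteration minimizes a functional Bregman divergence. Their main theorem (Theorem~3.4, stated in full as Theorem~C.5) gives a convergence rate on an arbitrary state-action space. It is accompanied by a result for the tabular setting (their Theorem~3.3), and by a variant with a possibly slower rate for surrogate metrics that do not come from a norm (their Theorem~C.11).

The proof of the main theorem in \cite{hong2025}, which is the only one we know of, has three stages. Dudley's inequality and a rate theorem for M-estimators, which rests on peeling, bound the error of one iteration in an empirical metric. The argument of a ratio-type theorem of van de Geer \cite{geer1988} transfers this bound to the population metric. The resulting $O_P$ statements cannot be summed over a growing number of iterations, so the peeling and the ratio argument are then repeated to obtain moment bounds. In this paper, we work with the mean squared error from the start, and we bound the empirical process only at the estimator. The first stage becomes a geometric series, the second needs one net, and the third disappears. The techniques come from the literature on chaining at a random index and on nonparametric regression; Remark~\ref{rem:credit} gives the sources.

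The paper makes three contributions. (1) \textit{A Short Proof of the Main Theorem:} We prove Theorem~C.5 of \cite{hong2025}, with explicit constants, without quoting any result from empirical process theory or from \cite{hong2025}. See Theorem~\ref{thm:main}, whose entire proof is in Appendices~\ref{app:propagation} and~\ref{app:main}. (2) \textit{One Rate for All Surrogate Metrics:} The proof uses neither a norm nor a consistency assumption, so it also proves and improves their Theorem~C.11. See Section~\ref{sec:general}. (3) \textit{A Direct Tabular Analysis:} We prove their Theorem~3.3 by bounding one vector average, with no union bound over state-action pairs. See Section~\ref{sec:tabular}.

\section{Fitted distributional evaluation and its errors}

We use the setting of \cite{hong2025}. Let $(\mathcal S,\mathcal A,\tilde p,\gamma)$ be a Markov decision process with discount factor $\gamma\in(0,1)$, and write $z=(s,a)\in\Zsp:=\mathcal S\times\mathcal A$. The kernel $\tilde p(\cdot|z)$ is the joint law of the reward $R\in\mathbb R^d$ and the next state $S'$. Let $\Psp$ be a convex set of probability measures on $\mathbb R^d$ that contains the push-forwards and mixtures below. For a target policy $\pi$ and $\Upsilon\in\Psp^{\Zsp}$, the Bellman backup and the Bellman operator are
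\[
\Psi_\pi(r,s',\Upsilon):=\int (g_{r,\gamma})_\#\Upsilon(s',a')\,\mathrm d\pi(a'|s'),
\qquad
\Bell\Upsilon(z):=\int\Psi_\pi(r,s',\Upsilon)\,\mathrm d\tilde p(r,s'|z),
\]
where $g_{r,\gamma}(x)=r+\gamma x$. The goal is to estimate the conditional law $\Upsilon_\pi\in\Psp^\Zsp$ of the return, which satisfies $\Bell\Upsilon_\pi=\Upsilon_\pi$. For a real random variable $X$, we write $\|X\|_2=(\E X^2)^{1/2}$ and $\|X\|_{\psi_2}=\inf\{u>0:\E e^{X^2/u^2}\le2\}$.

\subsection{The algorithm}

The data are $N$ independent transitions $(z,r,s')$ with $z\sim\rho$ and $(r,s')\sim\tilde p(\cdot|z)$. They are divided into batches $\mathcal D_1,\dots,\mathcal D_T$ of size $n=N/T$. Given a model $\{\Upsilon_\theta:\theta\in\Theta\}\subseteq\Psp^\Zsp$, a divergence $\dv$ and a starting point $\theta_0\in\Theta$, FDE computes
\begin{align}\label{eq:fde}
\theta_t\in\arg\min_{\theta\in\Theta}\ \frac1n\sum_{(z,r,s')\in\mathcal D_t}\dv\big\{\Upsilon_\theta(z),\Psi_\pi(r,s',\Upsilon_{\theta_{t-1}})\big\},\qquad t=1,\dots,T.
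\end{align}

\subsection{Contraction and error propagation}

Errors are measured by a metric $\eta$ on $\Psp$ with the following properties, jointly called (S-L-C). For some $c>0$ and $q\ge1$,
\begin{align*}
\text{(S)}\quad&\eta\{\mathcal L(\gamma X),\mathcal L(\gamma Y)\}\le\gamma^c\,\eta\{\mathcal L(X),\mathcal L(Y)\},\\
\text{(L)}\quad&\eta\{\mathcal L(X+x),\mathcal L(Y+x)\}\le\eta\{\mathcal L(X),\mathcal L(Y)\}\quad\text{for }x\in\mathbb R^d,\\
\text{(C)}\quad&\eta^q\Big\{\int\mu_1(u)\,\mathrm d\nu(u),\int\mu_2(u)\,\mathrm d\nu(u)\Big\}\le\int\eta^q\{\mu_1(u),\mu_2(u)\}\,\mathrm d\nu(u).
\end{align*}
Here $\mathcal L(X)$ is the law of $X$, and $\nu$ is any mixing distribution. Let $P$ be the Markov kernel on $\Zsp$ induced by $\tilde p$ and $\pi$, and let $d_\pi:=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}\rho P^h$.\footnote{The normalizing factor is printed as $(1-\gamma)^{-1}$ in \cite{hong2025}, but $d_\pi$ is declared and used there as a probability measure.} The two extensions of $\eta$ to $\Psp^\Zsp$ are
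\begin{align*}
\eta_\infty(\Upsilon,\Upsilon')&:=\sup_z\eta\{\Upsilon(z),\Upsilon'(z)\},\\
\etabar(\Upsilon,\Upsilon')&:=\Big[\int\eta^{2q}\{\Upsilon(z),\Upsilon'(z)\}\,\mathrm dd_\pi(z)\Big]^{\frac1{2q}}.
\end{align*}
They are treated as finite-valued in \cite{hong2025}. We need finiteness only for the distance from the starting point to $\Upsilon_\pi$, and assume it throughout.

\begin{lemma}\label{lem:propagation}
Let $(\tilde\eta,\zeta)=(\eta_\infty,\gamma^c)$, or let $c>1/(2q)$ and $(\tilde\eta,\zeta)=(\etabar,\gamma^{c-\frac1{2q}})$. For $\Upsilon_0,\dots,\Upsilon_T\in\Psp^\Zsp$ with $\tilde\eta(\Upsilon_0,\Upsilon_\pi)<\infty$,
\begin{align}\label{eq:propagation}
\tilde\eta(\Upsilon_T,\Upsilon_\pi)\le\sum_{t=1}^T\zeta^{T-t}\,\tilde\eta(\Upsilon_t,\Bell\Upsilon_{t-1})+\frac{\zeta^T}{1-\zeta}\,\tilde\eta(\Upsilon_0,\Bell\Upsilon_0).
\end{align}
\end{lemma}

The coefficients on the right sum to $1/(1-\zeta)$. The contraction behind this lemma is known; see \citep[Theorem~4.25]{bellemare2023}, \citep[Lemma~4.9]{wu2023} and \citep[Theorem~2.3]{hong2025}. Appendix~\ref{app:propagation} repeats the short argument.

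\subsection{A motivating analysis of one iteration}\label{sec:one}

By \eqref{eq:propagation}, it is enough to study one iteration. Condition on the earlier batches, so that $\theta_{t-1}$ is fixed, and suppose that $\Bell\Upsilon_{\theta_{t-1}}=\Upsilon_{\theta_*}$ for some $\theta_*\in\Theta$. We call the pairs $z_1,\dots,z_n$ in $\mathcal D_t$ the design. Write $\hat\theta=\theta_t$, let $\hat F(\theta)$ be the objective in \eqref{eq:fde}, and put
\[
F(\theta):=\E\{\hat F(\theta)\,|\,z_1,\dots,z_n\},\qquad
\Delta(\theta):=(\hat F-F)(\theta)-(\hat F-F)(\theta_*).
\]
Since $\hat F(\hat\theta)\le\hat F(\theta_*)$, we have the basic inequality
\begin{align}\label{eq:basic}
F(\hat\theta)-F(\theta_*)\le|\Delta(\hat\theta)|.
\end{align}
The usual next step bounds the supremum of $|\Delta|$ over balls around $\theta_*$. Because the distance from $\hat\theta$ to $\theta_*$ is random, one must then treat all radii together by peeling. We ask a different question:
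\begin{center}
\textit{How large can $\E|\Delta(U)|$ be if $U$ is a random point\\ at root-mean-square distance $\tau$ from $\theta_*$?}
\end{center}
The number $\tau$ is not random, so we may round $U$ to nets of radii $\tau/2,\tau/4,\dots$, with $\theta_*$ itself as the approximation at scale $\tau$. If the entropy at scale $\epsilon$ is of order $\epsilon^{-\alpha}$, summing the increments gives a bound of order $n^{-1/2}\tau^{1-\alpha/2}$. With $U=\hat\theta$, the expectation of \eqref{eq:basic} becomes an inequality for $\tau$ alone, and solving it gives the rate.

\begin{remark}\label{rem:credit}
Two lines of work are closest to our argument. The first is chaining, which is classical \citep{dudley1967} and was carried out at a data-dependent index by Asadi, Abbe and Verd\'u \cite{asadi2018}. Links are measured in root mean square by Zhou, Tian and Liu \cite{zhou2022} and by Chu and Raginsky \cite{chu2023}. Liu \cite{liu2025} proves a rate-distortion bound whose integral stops at the root-mean-square spread of the index, and uses it to analyze least squares without peeling. The idea of Section~\ref{sec:one} is therefore not new, and our Lemma~\ref{lem:chain} is, up to constants, a covering-number case of Liu's Theorem~1. We prove this case directly, without mutual information, lifting or Dudley's inequality. The second line is nonparametric regression, where one-sided comparisons of population and empirical norms are standard \citep[Chapter~11]{gyorfi2002}. Schmidt-Hieber \citep[Lemma~4]{schmidt2020} makes the comparison in expectation on one supremum-norm net. Our Lemma~\ref{lem:transfer} does the same in a metric space.
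\end{remark}

\section{Theoretical results}

Both theorems use the next two assumptions, which are Assumptions~3.1 and~3.2 of \cite{hong2025}. As there, the minimizers in \eqref{eq:fde} are taken to exist, and the quantities formed from them to be measurable.

\begin{assumption}\label{ass:complete}
(Completeness) The operator $\Bell$ maps the model $\{\Upsilon_\theta:\theta\in\Theta\}$ into itself.
\end{assumption}

\begin{assumption}\label{ass:surrogate}
(Surrogate metric) The metric $\eta$ satisfies (S-L-C), and $m$ is a metric on $\Psp$ such that $\eta\le\Csurr\,m^\delta+\epsilon_0$, where $\Csurr>0$, $\delta>0$ and $\epsilon_0\ge0$.
\end{assumption}

For $\theta,\theta'\in\Theta$, consider the function $z\mapsto m\{\Upsilon_\theta(z),\Upsilon_{\theta'}(z)\}$. We write $m_\infty(\theta,\theta')$ for its supremum and $m_\nu(\theta,\theta')$ for its $L_2(\nu)$ norm. When $\nu$ is the empirical distribution of the design, we write $m_n$. These are pseudometrics on $\Theta$, and $m_\nu\le m_\infty$ for every probability measure $\nu$.

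\subsection{Squared metrics in the tabular setting}\label{sec:tabular}

Let $\Zsp$ be finite, with $\pmin:=\min_z\rho(z)>0$. The metric $m$ is an inner-product-space (IPS) metric \citep[Definition~C.2]{hong2025} if $m(\mu,\mu')=\|G(\mu)-G(\mu')\|$, where $G$ maps $\Psp$ into an inner product space and commutes with mixtures.

\begin{theorem}\label{thm:tabular}
Suppose that Assumptions~\ref{ass:complete} and~\ref{ass:surrogate} hold, that $m$ is an IPS metric and that $\dv=m^2$. Let $M>0$ be an upper bound on all $\|G(\Upsilon_\theta(z))\|$ and $\|G(\Psi_\pi(r,s',\Upsilon_\theta))\|$. For $n,T\ge1$ and $\delta_0\in(0,1)$, with probability at least $1-\delta_0$,
\[
\eta_\infty(\Upsilon_{\theta_T},\Upsilon_\pi)\le\frac{\Csurr}{1-\gamma^c}\bigg[\bigg(\frac{7M\big\{1+\sqrt{2\log(T/\delta_0)}\big\}}{\pmin\sqrt n}\bigg)^{\delta}+(2M)^\delta\gamma^{cT}\bigg]+\frac{\epsilon_0}{1-\gamma^c}.
\]
\end{theorem}

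The proof is in Appendix~\ref{app:tabular}. Substituting the value of $T$ used in \cite{hong2025} gives their Theorem~3.3; see Appendix~\ref{app:recover}.

\subsection{General divergences on general state-action spaces}\label{sec:general}

Now let $\Zsp$ and $\dv$ be arbitrary. We use the notation of Section~\ref{sec:one}. The constants in the following assumptions do not depend on $n$, the previous iterate or the design.

\begin{assumption}\label{ass:process}
There are $\Csubg,\lambda,K>0$, $l\ge2$ and $\alpha\in(0,2)$ such that:
\begin{enumerate}
\item[(A1)] given the design, $\|\Delta(\theta)-\Delta(\theta')\|_{\psi_2}\le\Csubg\,m_n(\theta,\theta')/\sqrt n$ for all $\theta,\theta'\in\Theta$;
\item[(A2)] $F(\theta)-F(\theta_*)\ge\lambda\,m_n^l(\theta,\theta_*)$ for all $\theta\in\Theta$;
\item[(A3)] for every $\epsilon>0$, the set $\Theta$ contains an $\epsilon$-net for $m_\infty$ with at most $\exp(K\epsilon^{-\alpha})$ points.
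\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:cover}
(Coverage) $m_{d_\pi}^2(\theta,\theta_*)\le\Ccov\,m_\rho^2(\theta,\theta_*)$ for all $\theta\in\Theta$.
\end{assumption}

As usual, the sub-Gaussian process $\Delta$ is understood to be separable. That is, given the design, there is a countable $\Theta_0\subseteq\Theta$ such that, almost surely,
\begin{align}\label{eq:separable}
\inf_{\theta'\in\Theta_0}\big\{m_n(\theta,\theta')+|\Delta(\theta)-\Delta(\theta')|\big\}=0\quad\text{for all }\theta\in\Theta.
\end{align}
Let $B$ be the supremum of $m_\infty(\theta,\theta_*)$ over $\theta$ and the previous iterate; this is $C_{\rm maxim}$ in \cite{hong2025}. It is finite, because the net in (A3) is a single point for large $\epsilon$. We assume $B>0$, since otherwise the model has one element.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:complete}, \ref{ass:surrogate}, \ref{ass:process} and~\ref{ass:cover} hold with $c>1/(2q)$. Put
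\begin{gather*}
\zeta=\gamma^{c-\frac1{2q}},\qquad\delta'=\min\{\delta,1/q\},\qquad\beta=1-\alpha/2,\qquad b=2(l-1)+\alpha,\\
e_n=\sqrt2\,\bigg(\frac{8\Csubg\sqrt K}{\lambda\beta\sqrt n}\bigg)^{2/b}+4\bigg(\frac{B^2K}{n}\bigg)^{\frac1{2+\alpha}}.
\end{gather*}
For all $n,T\ge1$, there is a random variable $W\ge0$ such that
\begin{align}\label{eq:main}
\etabar(\Upsilon_{\theta_T},\Upsilon_\pi)\le\frac{W+\epsilon_0}{1-\zeta},
\qquad
\|W\|_2\le\Csurr\Big(B^{\delta-\delta'}\Ccov^{\delta'/2}\,e_n^{\delta'}+B^\delta\zeta^T\Big).
\end{align}
In particular, if $T=\lfloor\kappa\log_{1/\gamma}N\rfloor$ with $\kappa=\delta'/\{b(c-\frac1{2q})\}$, then
\begin{align}\label{eq:rate}
\etabar(\Upsilon_{\theta_T},\Upsilon_\pi)\le\frac1{1-\zeta}\cdot O_P\bigg\{\bigg(\frac N{\log_{1/\gamma}N}\bigg)^{\frac{-\delta'}{2(l-1)+\alpha}}\bigg\}+\frac{\epsilon_0}{1-\zeta}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound \eqref{eq:rate} is the conclusion of Theorems~3.4 and~C.5 of \cite{hong2025}, for the same $T$, with $\epsilon_0$ in place of their $2^{1-1/(2q)}\epsilon_0$. Appendix~\ref{app:recover} compares the remaining constants.

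Our hypotheses are among theirs. Conditions (A1) and (A2) are their (NS1) and (NS2), and Assumption~\ref{ass:cover} is their Assumption~C.4. Their bracketing condition (NS4) gives (A3) with $K=C_{\rm brack}$, on choosing one model element in each $\epsilon$-bracket that contains one. We do not use their consistency condition (NS3), the norm that represents $m$, or the pointwise bound on the representers. The Bregman structure of $\dv$ matters only as a means of verifying (A1) and (A2).

\begin{remark}
Two conventions that are tacit in \cite{hong2025} enter this comparison. First, an $\epsilon$-bracket has diameter at most $\epsilon$. This is automatic for norms that are monotone in the pointwise absolute value. For other norms it must be read as part of (NS4), since the original proof also bounds covering numbers by bracketing numbers. Second, $\Delta$ is separable. The original proof relies on this when it applies Dudley's inequality to an uncountable ball and then evaluates the process at $\hat\theta$. Under (A3), property \eqref{eq:separable} holds whenever $\Theta$ is countable or $\Delta$ is $m_n$-continuous, for example when $\dv$ is uniformly Lipschitz in its first argument with respect to $m$.
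\end{remark}

Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[ht]
\caption{Ingredients of the two proofs of the main theorem.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.40\textwidth}p{0.27\textwidth}}
\toprule
Step & Proof in \cite{hong2025} & Present proof\\
\midrule
Error in $m_n$ & Dudley's inequality, consistency and a quoted peeling theorem & A geometric series (Lemma~\ref{lem:chain})\\[3pt]
From $m_n$ to $m_\rho$ & The argument of a quoted ratio-type theorem, applied in a normed space & One net (Lemma~\ref{lem:transfer})\\[3pt]
Sum over iterations & A second peeling, a second ratio bound and a lemma on $O_P$ sums & The triangle inequality for $\|\cdot\|_2$\\
\bottomrule
\end{tabular}
\end{table}

Conditions (A1)--(A3) are also among the hypotheses of Theorem~C.11 of \cite{hong2025}, which covers general surrogate metrics. Up to logarithms, that theorem gives the rate $N^{-\delta'/b_1}$, where
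\[
b_1=\max\Big\{\frac{2l}{1+\beta/2},\ b\Big\}.
\]
We have $b_1>b$ exactly when $l<3-\alpha/2$, so \eqref{eq:rate} is polynomially faster in this range, which includes $l=2$. For example, the parameters of their Coulomb-kernel method (their Corollary~B.8) are $l=2$ and $\delta'=1/p$, where $p$ is the order of the Wasserstein metric. With these parameters, the rate improves from $N^{-(6-\alpha)/(16p)}$ to $N^{-1/\{p(2+\alpha)\}}$.

\section{Discussion}

The proof is short mainly because the mean squared error serves three purposes. It fixes the scale at which the chain starts, it passes from the empirical to the population metric by a linear inequality, and its square root can be summed over iterations. No step uses a linear structure on the model, which explains why the two general theorems of \cite{hong2025} merge into one.

Several limitations of the original analysis remain. We assume completeness and use a fresh batch in each iteration. Conditions (A1)--(A3) and the relation between $\eta$ and $m$ must still be checked for each divergence and model, and we have not revisited those checks. We also do not treat the Kullback--Leibler divergence, which \cite{hong2025} handles by an argument separate from the main theorem.

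\appendix

\section{Technical proofs}

\subsection{Proof for Lemma~\ref{lem:propagation}}\label{app:propagation}

Let $f(z)=\eta\{\Upsilon(z),\Upsilon'(z)\}$. Applying (C), (L) and (S) in turn gives
\[
\eta^q\{\Bell\Upsilon(z),\Bell\Upsilon'(z)\}\le\gamma^{cq}\,(Pf^q)(z).
\]
Taking suprema shows that $\Bell$ is a $\gamma^c$-contraction for $\eta_\infty$. For $\etabar$, the definition of $d_\pi$ gives $\gamma\,d_\pi P\le d_\pi$. Together with $(Pf^q)^2\le Pf^{2q}$, this yields
\[
\etabar^{2q}(\Bell\Upsilon,\Bell\Upsilon')\le\gamma^{2cq}\int Pf^{2q}\,\mathrm dd_\pi\le\gamma^{2cq-1}\,\etabar^{2q}(\Upsilon,\Upsilon').
\]
In both cases $\Bell$ is a $\zeta$-contraction that fixes $\Upsilon_\pi$. Hence $E_t:=\tilde\eta(\Upsilon_t,\Upsilon_\pi)$ satisfies
\[
E_t\le\tilde\eta(\Upsilon_t,\Bell\Upsilon_{t-1})+\zeta E_{t-1},\qquad E_0\le\tilde\eta(\Upsilon_0,\Bell\Upsilon_0)+\zeta E_0.
\]
Iterate the first inequality, and solve the second for $E_0<\infty$. \qed

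\subsection{Proof for Theorem~\ref{thm:tabular}}\label{app:tabular}

This proof is independent of the proof of Theorem~\ref{thm:main}. We use McDiarmid's inequality \citep{mcdiarmid1989}: if a function $f$ of $n$ independent variables changes by at most $a$ when one variable is changed, then $\mathbb P(f>\E f+a\sqrt{nu/2})\le e^{-u}$ for $u>0$. The original proof, following \cite{alquier2024}, combines it with a variance bound at each state-action pair, after conditioning on the visit counts. We put the counts and the noise in one vector.

Fix an iteration, with batch $(z_i,r_i,s_i')_{i\le n}$, and set
\[
h(z)=G(\Upsilon_{\hat\theta}(z))-G(\Upsilon_{\theta_*}(z)),\qquad
\xi_i=G\{\Psi_\pi(r_i,s_i',\Upsilon_{\theta_{t-1}})\}-G(\Upsilon_{\theta_*}(z_i)).
\]
Both have norm at most $2M$, and $\E(\xi_i|z_i)=0$ because $G$ commutes with mixtures. Expanding $\hat F(\hat\theta)\le\hat F(\theta_*)$ gives $\sum_i\|h(z_i)\|^2\le2\sum_i\langle h(z_i),\xi_i\rangle$. Let $\mathcal G$ be the completion of the inner product space. In the Hilbert space $(\mathcal G\oplus\mathbb R)^\Zsp$, define
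\[
V_i(z)=\Big(\mathbf 1\{z_i=z\}\,\xi_i,\ M\big[\rho(z)-\mathbf 1\{z_i=z\}\big]\Big),\qquad
w(z)=\Big(2h(z),\ \|h(z)\|^2/M\Big).
\]
Put $\bar V=n^{-1}\sum_iV_i$ and $H^2=\sum_z\|h(z)\|^2$. Then $\|w\|^2\le8H^2$, and the expanded inequality gives
\[
\pmin H^2\le\sum_z\rho(z)\|h(z)\|^2\le\langle w,\bar V\rangle\le\sqrt8\,H\,\|\bar V\|.
\]
Therefore $m_\infty(\hat\theta,\theta_*)\le H\le\sqrt8\,\|\bar V\|/\pmin$.

The $V_i$ are independent and centered, with $\|V_i\|^2\le4M^2+2M^2$. Thus $\E\|\bar V\|\le M\sqrt{6/n}$. McDiarmid's inequality with $a=2\sqrt6M/n$ shows that, with probability at least $1-e^{-u}$,
\[
m_\infty(\hat\theta,\theta_*)\le\frac{\sqrt{48}\,M(1+\sqrt{2u})}{\pmin\sqrt n}.
\]
Take $u=\log(T/\delta_0)$ and a union bound over the $T$ iterations. By Assumption~\ref{ass:surrogate}, the $t$-th distance in the sum in \eqref{eq:propagation} is at most $\Csurr m_\infty^\delta(\hat\theta,\theta_*)+\epsilon_0$, and the final distance there is at most $\Csurr(2M)^\delta+\epsilon_0$. The theorem follows, since $\sqrt{48}<7$. \qed

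\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Outline of proof}

We show that each iteration satisfies $\|m_\rho(\hat\theta,\theta_*)\|_2\le e_n$, and then apply Lemma~\ref{lem:propagation}. The one tool is the standard exponential bound for a finite maximum \citep[Section~2.5]{boucheron2013}. Suppose that $Y_1,\dots,Y_J$ satisfy $\E e^{Y_j}\le a$, and let $I$ be any random index. By Jensen's inequality,
\begin{align}\label{eq:select}
\E Y_I\le\log\E e^{Y_I}\le\log\sum_{j=1}^J\E e^{Y_j}\le\log(aJ).
\end{align}

\subsubsection{Error in a single step}

The previous iterate is fixed throughout this subsection. Let $[\theta]_\epsilon$ denote a nearest point to $\theta$ in the $\epsilon$-net of (A3). A net of radius less than $B/2$ has at least two points, so
\begin{align}\label{eq:two}
\log2\le K\epsilon^{-\alpha}\qquad\text{for }0<\epsilon\le B/2,
\end{align}
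where the endpoint follows by continuity.

\begin{lemma}\label{lem:chain}
Condition on the design. For a random $U\in\Theta$ with $\tau:=\|m_n(U,\theta_*)\|_2$,
\[
\E|\Delta(U)|\le\frac{8\Csubg\sqrt K}{\beta\sqrt n}\,\tau^\beta.
\]
\end{lemma}

\begin{proof}
By (A1), for fixed $v,v'\in\Theta$ we can write $|\Delta(v)-\Delta(v')|=\Csubg n^{-1/2}m_n(v,v')\,\xi_{v,v'}$ almost surely, with $\E\exp(\xi_{v,v'}^2)\le2$. (Take $\xi_{v,v'}=0$ if $m_n(v,v')=0$.) If a random pair $(V,V')$ takes at most $J$ values, then $\E\xi_{V,V'}^2\le\log(2J)$ by \eqref{eq:select}. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:link}
\E|\Delta(V)-\Delta(V')|\le\frac{\Csubg}{\sqrt n}\,\|m_n(V,V')\|_2\,\sqrt{\log(2J)}.
\end{align}

Suppose first that $U$ takes finitely many values. If $\tau=0$, apply \eqref{eq:link} to $(U,\theta_*)$ and use $\Delta(\theta_*)=0$. Otherwise put
\[
\epsilon_k=2^{-k}\tau,\qquad U_0=\theta_*,\qquad U_k=[U]_{\epsilon_k}\quad(k\ge1).
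\]
Then $\|m_n(U_k,U)\|_2\le\epsilon_k$ for all $k\ge0$; for $k=0$ this is the definition of $\tau$. The pair $(U_k,U)$ takes as many values as $U$, so $\Delta(U_k)\to\Delta(U)$ in $L_1$ by \eqref{eq:link}. For $k\ge1$, we have $\|m_n(U_k,U_{k-1})\|_2\le3\epsilon_k$, and the pair $(U_k,U_{k-1})$ takes at most $\exp(2K\epsilon_k^{-\alpha})$ values. Also $\epsilon_k\le B/2$, so \eqref{eq:two} applies. Summing \eqref{eq:link} over these pairs gives
\[
\E|\Delta(U)|\le\frac{\Csubg}{\sqrt n}\sum_{k\ge1}3\epsilon_k\sqrt{3K\epsilon_k^{-\alpha}}
=\frac{3\sqrt3\,\Csubg\sqrt K}{\sqrt n}\cdot\frac{\tau^\beta}{2^\beta-1}.
\]
This proves the claim, as $2^\beta-1\ge\beta\log2$ and $3\sqrt3<8\log2$.

For general $U$, let $U^{(j)}$ minimize $m_n(U,\theta')+|\Delta(U)-\Delta(\theta')|$ over the first $j$ points $\theta'$ of $\Theta_0$. By \eqref{eq:separable}, the minimum tends to zero almost surely. Apply the claim to $U^{(j)}$, and use Fatou's lemma on the left and bounded convergence on the right.
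\end{proof}

Take $U=\hat\theta$, still given the design. By Jensen's inequality ($l\ge2$), condition (A2) and \eqref{eq:basic},
\[
\lambda\tau^l\le\lambda\,\E\,m_n^l(\hat\theta,\theta_*)\le\E|\Delta(\hat\theta)|\le\frac{8\Csubg\sqrt K}{\beta\sqrt n}\,\tau^\beta.
\]
Since $\tau\le B<\infty$ and $l-\beta=b/2$, it follows that
\begin{align}\label{eq:empirical}
\|m_n(\hat\theta,\theta_*)\|_2\le\bigg(\frac{8\Csubg\sqrt K}{\lambda\beta\sqrt n}\bigg)^{2/b}.
\end{align}
The right side does not depend on the design, so \eqref{eq:empirical} also holds when the expectation includes the design, as it does from now on.

\begin{lemma}\label{lem:transfer}
Let $\epsilon=(B^2K/n)^{1/(2+\alpha)}$. Every random $U\in\Theta$ satisfies
\[
\|m_\rho(U,\theta_*)\|_2\le\sqrt2\,\|m_n(U,\theta_*)\|_2+4\epsilon.
\]
\end{lemma}

\begin{proof}
A random variable $X\in[0,1]$ satisfies $\E e^{-X}\le1-\E X/2\le e^{-\E X/2}$. For fixed $\theta$, apply this to the independent variables $X_i=m^2\{\Upsilon_\theta(z_i),\Upsilon_{\theta_*}(z_i)\}/B^2$ and multiply, to obtain
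\[
\E\exp\Big[\frac n{B^2}\Big\{\tfrac12m_\rho^2(\theta,\theta_*)-m_n^2(\theta,\theta_*)\Big\}\Big]\le1.
\]
Now \eqref{eq:select}, with the random index $V=[U]_\epsilon$, gives
\[
\tfrac12\E\,m_\rho^2(V,\theta_*)\le\E\,m_n^2(V,\theta_*)+\frac{B^2K\epsilon^{-\alpha}}n=\E\,m_n^2(V,\theta_*)+\epsilon^2.
\]
Hence $\|m_\rho(V,\theta_*)\|_2\le\sqrt2\,\|m_n(V,\theta_*)\|_2+\sqrt2\,\epsilon$. Replacing $V$ by $U$ changes each of the two distances by at most $\epsilon$, and $1+2\sqrt2<4$.
\end{proof}

Combining Lemma~\ref{lem:transfer} with \eqref{eq:empirical}, we have, for every value of the previous iterate,
\begin{align}\label{eq:single}
\|m_\rho(\hat\theta,\theta_*)\|_2\le e_n.
\end{align}

\subsubsection{Error after multiple steps}

Let $D_t$ be the value of $m_\rho(\hat\theta,\theta_*)$ in iteration $t$. The batch $\mathcal D_t$ is independent of $\theta_{t-1}$, so \eqref{eq:single} gives $\|D_t\|_2\le e_n$ unconditionally. As $\delta'\le1$, Jensen's inequality gives $\|D_t^{\delta'}\|_2\le e_n^{\delta'}$.

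Let $f_t(z)=m\{\Upsilon_{\theta_t}(z),\Bell\Upsilon_{\theta_{t-1}}(z)\}$. Then $f_t\le B$, so $f_t^\delta\le B^{\delta-\delta'}f_t^{\delta'}$. Moreover $\|f_t^{\delta'}\|_{L_{2q}(d_\pi)}\le\|f_t\|_{L_2(d_\pi)}^{\delta'}$, because $2q\delta'\le2$. Assumption~\ref{ass:surrogate}, Minkowski's inequality and Assumption~\ref{ass:cover} therefore give
\[
\etabar(\Upsilon_{\theta_t},\Bell\Upsilon_{\theta_{t-1}})\le\Csurr B^{\delta-\delta'}\Ccov^{\delta'/2}D_t^{\delta'}+\epsilon_0.
\]
Also $\etabar(\Upsilon_{\theta_0},\Bell\Upsilon_{\theta_0})\le\Csurr B^\delta+\epsilon_0$. Substituting in \eqref{eq:propagation} proves the first inequality in \eqref{eq:main}, with
\[
W=\Csurr\Big\{B^{\delta-\delta'}\Ccov^{\delta'/2}\,(1-\zeta)\sum_{t=1}^T\zeta^{T-t}D_t^{\delta'}+B^\delta\zeta^T\Big\}.
\]
The triangle inequality for $\|\cdot\|_2$ proves the second.

Finally, let $T=\lfloor\kappa\log_{1/\gamma}N\rfloor$. Then $\zeta^T\le\zeta^{-1}N^{-\delta'/b}$ and $1/n\le\kappa(\log_{1/\gamma}N)/N$. Since $b\ge2+\alpha$, we have $e_n=O(n^{-1/b})$. Thus $\|W\|_2=O\{(N/\log_{1/\gamma}N)^{-\delta'/b}\}$, and Markov's inequality gives \eqref{eq:rate}. \qed

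\section{Comparison with the original statements}\label{app:recover}

Write $\Lambda=\log_{1/\gamma}N$. The theorem numbers in the headings below refer to \cite{hong2025}.

\paragraph{Theorem 3.3.}
Let $L=\log(4|\Zsp|/\delta_0)>1$ and $T=\lfloor\frac\delta{2c}\log_{1/\gamma}(N/L)\rfloor$. As in the original proof, we take $N$ sufficiently large. Here it is enough that $1\le T\le N$ and $\Lambda\ge\max\{e,\gamma^{-2c/\delta}\}$. Then
\[
\frac1n\le\frac{\delta\Lambda}{2cN},\qquad
1+\log\frac T{\delta_0}\le C'L\log\Lambda,\qquad
\gamma^{cT}\le\gamma^{-c}\Big(\frac LN\Big)^{\delta/2}\le\Big(\frac{\Lambda L}N\Big)^{\delta/2},
\]
where $C'$ depends only on $\delta$ and $c$. The bound in our Theorem~\ref{thm:tabular} is therefore at most
\[
\frac C{1-\gamma^c}\bigg(\frac{L\,\Lambda\log\Lambda}{N\,\pmin^2}\bigg)^{\delta/2}+\frac{\epsilon_0}{1-\gamma^c},
\]
where $C$ depends only on $\Csurr$, $M$, $\delta$ and $c$. This is the original bound.

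\paragraph{Theorem C.5.}
The original statement displays a constant $C_0$ in front of the $O_P$ term. On substituting $1/n\le\kappa\Lambda/N$ in \eqref{eq:main}, the first term of $e_n$ contributes $(N/\Lambda)^{-\delta'/b}$ times
\[
\Csurr\,B^{\delta-\delta'}\,(2\Ccov)^{\delta'/2}\bigg(\frac{8\Csubg\sqrt{\kappa K}}{\lambda\beta}\bigg)^{2\delta'/b}.
\]
With $K=C_{\rm brack}$, this is at most $16\sqrt2\,\lambda^{-2\delta'/b}C_0$. The dependence on $\lambda$, the cost of passing from $m_n$ to $m_\rho$ and the initial error are left inside the $O_P$ symbol in \cite{hong2025}. All three are explicit in \eqref{eq:main}.

\paragraph{Theorem C.11.}
The original statement chooses $T$ with $b_1$ in place of $b$. For that choice, $\zeta^T\le\zeta^{-1}N^{-\delta'/b_1}$. Since $b_1\ge b$, the bound \eqref{eq:main} gives $W=O_P\{(\Lambda/N)^{\delta'/b_1}\}$, which implies the original bound $O_P\{(\Lambda\log N/N)^{\delta'/b_1}\}$. The choice of $T$ in Theorem~\ref{thm:main} gives the rate \eqref{eq:rate} under the same hypotheses.

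\end{document}
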